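\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{\textup{\roman{enumi})}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\mathfrak{sat}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Lossless perturbations of saturated systems]{Lossless perturbations and input-to-state stability of collocated systems with saturated feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

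\begin{abstract}
Pointwise saturation of a collocated feedback can destroy input-to-state stability (ISS). For skew-adjoint generators $A$, we ask whether ISS can be restored by an energy-preserving, possibly non-local, perturbation. For the periodic transport equation and the string, a perturbation of order $\log|A|$ does so, and none of lower order does. For the wave equation on a smooth bounded domain of dimension at least two, a bounded perturbation suffices for every control region of positive measure. If the bounded input operator may be perturbed as well, then ISS is an open and dense property for every skew-adjoint generator on a separable Hilbert space.
\end{abstract}
\maketitle

\section{Introduction}

The subject of this note is the closed-loop system
\begin{equation}\tag{$\Sigma(A,B)$}
\begin{cases}
\dot x(t)=Ax(t)-B\,\sat\big(B^*x(t)+d(t)\big),\\
x(0)=x_0.
\end{cases}
\end{equation}
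Throughout, $A$ is a skew-adjoint operator on a real separable Hilbert space $X$, the input space is $U=L^2(\Omega)$ for a bounded domain $\Omega\subset\R^\nu$, and $B\in\mathcal L(U,X)$. The function $d$ is a disturbance, and the saturation acts pointwise,
\[
\sat(u)(\xi)=\max\{-1,\min\{1,u(\xi)\}\}.
\]

The asymptotic stability of such systems has been studied since \cite{Sl89,SeLi01}. For finite-dimensional neutrally stable systems, finite-gain estimates with respect to $d$ were proved in \cite{LCS96}. In infinite dimensions, and for an exponentially stable unsaturated loop, the papers \cite{MCP18,MCP20} give input-to-state stability (ISS) when the saturation acts on the norm of the input. For pointwise saturation they give, under further hypotheses, semi-global decay for initial values in $D(A)$. The recent work \cite{Ma26} obtains semi-uniform ISS estimates for impedance passive systems with regular data, and points to the gap between $L^2$- and $L^1$-observability.

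Jacob, Schwenninger and Vorberg \cite{JSV20} showed that pointwise saturation can indeed destroy uniform stability. Their two counterexamples have $X=U=L^2(0,1)$, $B=I$ and
\begin{equation}\label{eq:two}
A=0\qquad\text{or}\qquad A=\frac{\mathrm d}{\mathrm d\xi}\ \text{ with periodic boundary conditions}.
\end{equation}
They also obtained ISS under the hypothesis that $A$ is strictly dissipative. In that case, however, the system is exponentially stable without any feedback.

We ask whether such counterexamples can be repaired \emph{without adding dissipation}: is there a skew-symmetric $K$ for which $\Sigma(A+K,B)$ is ISS, and how large must it be? For $d=0$, the two systems in \eqref{eq:two} differ only by a moving frame, and their solutions have the same norms. Nevertheless the answers are different. The first is repaired by a perturbation of arbitrarily small norm (Example \ref{ex:zero}), and the second by no bounded perturbation. Our results are as follows.
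\begin{itemize}
\item For the transport equation and the string, ISS can be achieved with $\|Kx\|\le C\|\log(2+|A|)x\|$, and with no perturbation of lower order (Theorems \ref{thm:neg} and \ref{thm:pde}).
\item For the wave equation in dimension $\nu\ge2$ with any control region of positive measure, a bounded $K$ suffices on smooth domains, and an arbitrarily small one on the cube (Theorem \ref{thm:pde}). Under a Weyl law of exponent greater than one with sharp remainder, we characterize the systems that a bounded $K$ can repair (Theorem \ref{thm:weyl}).
\item For every skew-adjoint $A$, the pairs of bounded operators $(K,B)$, $K^*=-K$, that give ISS form an open and dense set. If $A$ has compact resolvent, it is enough to vary $B$ (Theorem \ref{thm:generic}).
\end{itemize}
The perturbations are non-local, and those in the first two items are found by a random construction.

The main tool, Proposition \ref{prop:split}, splits the state space into finitely many subspaces on which $\|B^*x\|_{L^1}$ is equivalent to $\|x\|$. Splittings of this kind go back to \cite{Ka77,FLM77} in finite dimensions and to Krivine and Kashin for $L^2(0,1)$, see \cite{Kr84,Ka14}. Here they have to respect narrow spectral windows of $A$. Merely partitioning a given bounded orthonormal system costs, in general, a logarithmic factor, see \cite{GMPT08} and the observation of Bourgain reported there. We show that nothing is lost if one may rotate within blocks of logarithmic dimension. Random rotations within spectral windows were used by Zelditch \cite{Ze92}, and by Chatterjee and Galkowski \cite{CG18} to produce perturbed Laplacians with equidistributed eigenfunctions. Those results concern individual eigenfunctions, whereas ISS needs an estimate for all superpositions over infinitely many windows.

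\section{ISS under lossless perturbations}

We normalize the Lebesgue measure on $\Omega$ to have mass one and write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The group generated by $A$ is $(T(t))_{t\in\R}$, and $|A|=(-A^2)^{1/2}$. The orthogonal projection onto a closed subspace $Y$ is $P_Y$. Complexified operators keep their names. Since $\sat$ is globally Lipschitz, $\Sigma(A,B)$ has a unique global mild solution for all $x_0\in X$ and $d\in L^\infty(0,\infty;U)$. The comparison classes $\mathcal{KL}$ and $\mathcal K_\infty$ are the usual ones, as in \cite{JSV20}.

\begin{definition}
$\Sigma(A,B)$ is \emph{input-to-state stable (ISS)} if, for some $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$, all mild solutions satisfy
\[
\|x(t)\|\le\beta(\|x_0\|,t)+\rho\big(\|d\|_{L^\infty(0,t;U)}\big),\qquad t\ge0.
\]
It is \emph{uniformly globally asymptotically stable (UGAS)} if this holds for $d=0$.
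\end{definition}

\begin{definition}
A \emph{lossless perturbation} is a linear map $K:D(A)\to X$ with $\langle Kx,x\rangle=0$ for all $x\in D(A)$. It has \emph{order $O(\log)$} if there are $a,a'\ge0$ with
\begin{equation}\label{eq:order}
\|Kx\|\le a\|\log(2+|A|)x\|+a'\|x\|,\qquad x\in D(A).
\end{equation}
It has \emph{order $o(\log)$} if for every $a>0$ there is an $a'$ for which \eqref{eq:order} holds.
\end{definition}

In both cases $A+K$ is skew-adjoint on $D(A)$ by the Kato--Rellich theorem. Thus the feedback remains the only source of dissipation. Bounded perturbations have order $o(\log)$.

\begin{example}\label{ex:pde}
Fix a non-zero $b\in L^\infty(\Omega)$, for instance the indicator function of a set of positive measure.
\begin{enumerate}
\item The \emph{transport equation} is given by $\Omega=(0,1)$, $X=U$, $Bu=bu$ and $Ax=x'$ on $\{x\in H^1(0,1)\mid x(0)=x(1)\}$. For $b=1$ this is the system of \cite[Theorem 1]{JSV20}.
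\item The \emph{wave equation} is given by $X=H^1_0(\Omega)\times L^2(\Omega)$ with the energy norm, $A(w,v)=(v,\Delta w)$ and $Bu=(0,bu)$. For $\Omega=(0,1)$ we call it the \emph{string}.
\end{enumerate}
\end{example}

We first reduce ISS to a linear inequality. The argument is a variant of the comparison between damped and free solutions in \cite{Ha89}, and we claim no novelty for it.

\begin{proposition}\label{prop:obs}
The following are equivalent.
\begin{enumerate}
\item $\Sigma(A,B)$ is ISS.
\item $\Sigma(A,B)$ is UGAS.
\item There are $\tau,c>0$ such that
\begin{equation}\label{eq:obs}
\int_0^\tau\|B^*T(t)x\|_1\dd t\ge c\|x\|,\qquad x\in X.
\end{equation}
\end{enumerate}
In this case there are $\mu,\gamma>0$ such that all mild solutions satisfy
\begin{equation}\label{eq:iss}
\|x(t)\|\le2\|x_0\|\exp\Big(-\frac{\mu t}{1+\|x_0\|}\Big)+\gamma\|d\|_{L^\infty(0,t;U)}.
\end{equation}
\end{proposition}

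\begin{proof}
Clearly i) implies ii). Assume ii), let $d=0$, and choose $\tau$ such that $\|x(\tau)\|\le\frac12$ whenever $\|x_0\|=1$. Then
\[
\tfrac12\ge\langle x(\tau),T(\tau)x_0\rangle=1-\int_0^\tau\langle\sat(B^*x(t)),B^*T(t)x_0\rangle\dd t,
\]
and iii) follows since $|\sat(\cdot)|\le1$ pointwise.

Assume iii). Put $r=\|x_0\|$, $\delta=\|d\|_{L^\infty(0,\infty;U)}$, $y=B^*x$, $u=\sat(y+d)$ and $\mathcal D=\int_0^\tau\langle u,y+d\rangle\dd t$. Pointwise we have $u^2\le u(y+d)$ and $|y+d|\le|u|+u(y+d)$. Hence $\int_0^\tau\|u\|_2\dd t\le\min\{\tau,\sqrt{\tau\mathcal D}\}$, and $\|x(t)-T(t)x_0\|\le\|B\|\sqrt{\tau\mathcal D}$ on $[0,\tau]$. By \eqref{eq:obs},
\[
cr\le(1+\tau\|B\|^2)\sqrt{\tau\mathcal D}+\mathcal D+\tau\delta .
\]
So there is a constant $c_1\in(0,1]$ such that $\mathcal D\ge c_1\min\{r^2,r\}$ whenever $r\ge2\tau\delta/c$. The identity $\frac{\mathrm d}{\mathrm dt}\|x\|^2=-2\langle u,y\rangle$ gives
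\begin{equation}\label{eq:energy}
\|x(\tau)\|^2\le r^2-2\mathcal D+2\delta\min\{\tau,\sqrt{\tau\mathcal D}\},\qquad\|x(t)\|^2\le r^2+t\delta^2 .
\end{equation}
Let $\gamma_0=2\max\{\tau/c,\tau/c_1,\sqrt{\tau/c_1}\}$. If $r\ge\gamma_0\delta$, the last term of the first inequality is at most $\mathcal D$, and so $\|x(\tau)\|\le\varphi(r):=r-\frac{c_1}2\min\{r,1\}$. Otherwise $\|x(\tau)\|\le(\gamma_0+\sqrt\tau)\delta$. Since $\varphi$ is increasing and $\varphi(s)\le s$, iteration yields
\[
\|x(k\tau)\|\le\max\{\varphi^k(r),(\gamma_0+\sqrt\tau)\delta\},\qquad\varphi^k(r)\le r\exp\Big(-\frac{c_1k}{2(1+r)}\Big).
\]
The second inequality in \eqref{eq:energy} and causality now give \eqref{eq:iss}, and hence i).
\end{proof}

Taking real and imaginary parts shows that \eqref{eq:obs} may equally be tested on complex vectors. Our first theorem strengthens the transport counterexample of \cite{JSV20}.

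\begin{theorem}\label{thm:neg}
Let $(A,B)$ be the transport equation or the string, and let $K$ be a lossless perturbation of order $o(\log)$. Then $\Sigma(A+K,B)$ is not UGAS, and hence not ISS.
\end{theorem}

\begin{proof}
For the string, extend $w$ and $v$ to odd $2$-periodic functions and put $z(\xi)=(v+w')(2\xi)$. This maps $X$ isometrically onto the functions of mean zero in $L^2(0,1)$ and turns $A$ into $\frac12\frac{\mathrm d}{\mathrm d\xi}$. Moreover $\|B^*(w,v)\|_1\le\|b\|_\infty\|z\|_1$. After rescaling time, we may therefore assume that $A$ is the periodic derivative on $L^2(0,1)$ or on its mean-zero subspace. Let $W$ be the group generated by $A+K$. By Proposition \ref{prop:obs} it suffices to show, with complex scalars, that
\begin{equation}\label{eq:goal}
\inf_{\|x\|=1}\int_0^\tau\|W(t)x\|_1\dd t=0\qquad\text{for all }\tau\in\N.
\end{equation}

\emph{Step 1: eigenfunctions.} Let $e_n(\xi)=\e^{2\pi\ii n\xi}$, $n\ge1$. The operator $A+K$ is skew-adjoint with compact resolvent, and $(A+K-2\pi\ii n)e_n=Ke_n$. So it has an eigenvalue $\ii(2\pi n+\mu_n)$ with $|\mu_n|\le\|Ke_n\|=o(\log n)$. Write a corresponding unit eigenfunction as $\phi_n=e_ng_n$, so that $\|g_n'\|=\|(A-2\pi\ii n)\phi_n\|$. Since $\lambda\mapsto\log(2+|\lambda|)$ is $1$-Lipschitz, \eqref{eq:order} gives
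\[
\|g_n'\|\le|\mu_n|+\|K\phi_n\|\le|\mu_n|+a\big(\log(2+2\pi n)+\|g_n'\|\big)+a'.
\]
As $a>0$ is arbitrary, $\|g_n'\|=o(\log n)$.

\emph{Step 2: many of them are alike.} Fix $k\in\N$ and $\eta\in(0,1)$, and let $M\to\infty$. For $M<n\le2M$, the function $g_n$ lies within $\eta/4$ of the unit ball of the trigonometric polynomials of degree at most $R$, for some $R=o(\log M)$. This ball is covered by $(12/\eta)^{4R+2}=M^{o(1)}$ balls of radius $\eta/4$. The numbers $\mu_n$ are covered by $M^{o(1)}$ intervals of length $\eta$. Hence there is a set of integers $E_0\subset(M,2M]$ with $|E_0|=M^{1-o(1)}$ and
\begin{equation}\label{eq:alike}
\|g_n-g_{n'}\|\le\eta,\qquad|\mu_n-\mu_{n'}|\le\eta\qquad(n,n'\in E_0).
\end{equation}

\emph{Step 3: a cube in $E_0$.} This is the classical cube argument of Hilbert and Szemer\'edi; compare the appendix of \cite{GMPT08}. Let $E\subset(M,2M]$ be a non-empty set of integers, $l=\lceil4M/|E|\rceil$, and $H\in\N$ with $lH\le M$. The sets $E+jH$, $0\le j<l$, lie in $(M,3M]$, and their sizes add up to at least $4M$. The sizes of their pairwise intersections therefore add up to at least $2M$. So some integer $h\in[H,lH]$ satisfies $|E\cap(E-h)|\ge4M/l^2$.

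Apply this successively with $H=\lceil M^{i/(k+1)}\rceil$, $i=1,\dots,k$. For large $M$ we obtain integers $h_i=M^{i/(k+1)+o(1)}$ and sets $E_i=E_{i-1}\cap(E_{i-1}-h_i)$ of size $M^{1-o(1)}$. For $n_0\in E_k$,
\[
\mathcal C=\Big\{n_0+\sum_{i\in S}h_i\ \Big|\ S\subset\{1,\dots,k\}\Big\}\subset E_0 .
\]

\emph{Step 4: a concentrated solution.} For large $M$, the set $\mathcal C$ has $2^k$ elements, at mutual distance at least $h_1\ge M^{1/(k+1)}$. The corresponding eigenvalues are thus distinct, and $x=2^{-k/2}\sum_{n\in\mathcal C}\phi_n$ is a unit vector. By \eqref{eq:alike}, $W(t)x$ lies within $L^2$-distance $2^{k/2}(1+t)\eta$ of the function
\[
\xi\mapsto\e^{\ii\mu_{n_0}t}g_{n_0}(\xi)\,e_{n_0}(\xi+t)\,\Pi(\xi+t),\qquad\Pi=\prod_{i=1}^k\frac{1+e_{h_i}}{\sqrt2}.
\]
Integrating first in $t$ and using $\|g_{n_0}\|_1\le1$, we get
\[
\int_0^\tau\|W(t)x\|_1\dd t\le\tau\|\Pi\|_1+2^{k/2}\tau(1+\tau)\eta .
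\]
Since $h_{i+1}/h_i\to\infty$, any fixed non-trivial integer relation among the $h_i$ fails for large $M$. By Weyl's criterion, the distribution of $(h_1\xi,\dots,h_k\xi)$ modulo one tends to the uniform one. Hence $\|\Pi\|_1\to(2\sqrt2/\pi)^k$. As $2\sqrt2<\pi$, letting $M\to\infty$, then $\eta\to0$ and then $k\to\infty$ proves \eqref{eq:goal}.
\end{proof}

We turn to positive results. Subspaces on which $B^*$ is bounded below in $L^1$ can be combined, provided the dynamics gives them different phases.

\begin{lemma}\label{lem:phase}
Suppose that, for some $p,c>0$, the complexification of $X$ is the sum of finitely many eigenspaces of $T(p)$, and that $\|B^*z\|_1\ge c\|z\|$ on each of them. Then $\Sigma(A,B)$ is ISS.
\end{lemma}

\begin{proof}
The eigenprojections $P_1,\dots,P_r$ are polynomials in $T(p)$ of degree less than $r$. Thus
\[
c\|z\|\le\sum_{j=1}^r\|B^*P_jz\|_1\le C\sum_{k=0}^{r-1}\|B^*T(kp)z\|_1 .
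\]
Insert $z=T(t)x$ and integrate over $0<t<p$ to obtain \eqref{eq:obs}.
\end{proof}

Such subspaces will be constructed from an averaged lower bound.

\begin{definition}
For a subspace $Y\subset X$ with orthonormal basis $\phi_1,\dots,\phi_m$, $m\ge1$, the \emph{mean output} of $Y$ is
\[
\kappa(Y)=\int_\Omega\Big(\frac1m\sum_{k=1}^m|(B^*\phi_k)(\xi)|^2\Big)^{1/2}\dd\xi .
\]
\end{definition}

This does not depend on the basis. If $u$ is uniformly distributed on the unit sphere of $Y$, then $\frac12\le\sqrt m\,\E|\langle u,\phi_1\rangle|\le1$. Rotation invariance and Fubini's theorem therefore give
\begin{equation}\label{eq:mean}
\tfrac12\kappa(Y)\le\E\|B^*u\|_1\le\kappa(Y).
\end{equation}
We need two known inequalities. The first is the uniform convexity estimate \cite{BCL94}
\begin{equation}\label{eq:bcl}
\tfrac12\big(\|f+g\|_{3/2}^2+\|f-g\|_{3/2}^2\big)\ge\|f\|_{3/2}^2+\tfrac12\|g\|_{3/2}^2 .
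\end{equation}
The second is the integrated form of L\'evy's concentration inequality, see \cite[Chapters 1 and 2]{Le01}. There is an absolute constant $c_0>0$ such that, for $u$ uniform on the unit sphere of $\R^m$ and every closed subset $S$ of probability at least $\frac14$,
\begin{equation}\label{eq:levy}
\E\exp\big(c_0m\dist(u,S)^2\big)\le2 .
\end{equation}

\begin{proposition}\label{prop:split}
For each $\kappa_0\in(0,1]$ there are $N\in\N$ and $C_0,c>0$ with the following property. Let $\|B\|\le1$, and let $X_1,X_2,\ldots\subset X$ be mutually orthogonal finite-dimensional subspaces, each equipped with an orthogonal map $J$ with $J^2=-I$. Assume that
\[
m_n:=\dim X_n\ge C_0\log(n+1),\qquad\kappa(X_n)\ge\kappa_0\qquad(n\ge1).
\]
Then there are orthogonal decompositions $X_n=X_{n,1}\oplus\dots\oplus X_{n,N}$ into $J$-invariant subspaces such that
\[
\|B^*x\|_1\ge c\|x\|\qquad\text{for all }x\in\bigoplus_{n\ge1}X_{n,j},\quad j=1,\dots,N.
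\]
\end{proposition}

We rotate each block at random, and then correct the components of a given vector one by one, so that each increases the output norm. The corrections lie in different blocks, so their sizes add up in $\ell^2$. The detour through a uniformly convex $L^p$-space is also used in \cite{GMPT08}, and the successive corrections are in the spirit of the coupling argument in \cite{Ta96}.

\begin{proof}
Put $q(x)=\|B^*x\|_{3/2}$, $\alpha=\kappa_0/6$ and $\delta=\alpha/10$. The seminorm $q$ satisfies $q(x)\le\|x\|$. Choose first $N$ and then $C_0$ so large that $\log(3/\delta)\le Nc_0\delta^2/2$, $C_0\log2>16/(c_0\kappa_0^2)$ and
\begin{equation}\label{eq:C0}
18N\delta^{-3}\sum_{n\ge1}n(n+1)^{-c_0\delta^2C_0/2}<\tfrac12 .
\end{equation}

\emph{Step 1: many directions increase $q$.} Let $u$ be uniform on the unit sphere $S_n$ of $X_n$. Then $q(u)\ge\kappa_0/4$ with probability at least $\frac12$. Otherwise we could apply \eqref{eq:levy} to $S=\{v\in S_n\mid q(v)\le\kappa_0/4\}$, and \eqref{eq:mean} and Jensen's inequality would give
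\[
\kappa_0/2\le\E q(u)\le\kappa_0/4+\E\dist(u,S)\le\kappa_0/4+(c_0m_n)^{-1/2}<\kappa_0/2 .
\]
For $g\in X$ and $a>0$, consider the closed set
\[
S_n(g,a)=\{v\in S_n\mid q(g+av)^2\ge q(g)^2+\alpha^2a^2\}.
\]
By \eqref{eq:bcl}, it contains $v$ or $-v$ whenever $q(v)\ge\kappa_0/4$. Hence it has probability at least $\frac14$.

\emph{Step 2: choice of the rotations.} Split each $X_n$ orthogonally into $J$-invariant subspaces $V_{n,1},\dots,V_{n,N}$ of dimension at most $m_n/N+2$. Let $\mathcal W_n\subset S_n$ be a union of minimal $\delta$-nets of their unit spheres, and let $\mathcal A_n$ be the set of multiples of $\delta/n$ in $(0,1]$. Then $|\mathcal W_n|\le N(3/\delta)^{m_n/N+2}$ and $|\mathcal A_n|\le n/\delta$. By \eqref{eq:C0},
\[
\sigma:=\sum_{n\ge1}2|\mathcal A_n||\mathcal W_n|\e^{-c_0\delta^2m_n}<\tfrac12 .
\]
A \emph{word} is a finite sequence $(n_i,a_i,w_i)_{i=1}^k$ with distinct $n_i$, $a_i\in\mathcal A_{n_i}$ and $w_i\in\mathcal W_{n_i}$. The $n_i$ may appear in any order.

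Let $Q_n$, $n\ge1$, be independent and Haar distributed on the groups of orthogonal maps of $X_n$ commuting with $J$. These unitary groups act transitively on $S_n$. So, for a fixed word, the vectors $u_i=Q_{n_i}w_i$ are independent and uniform on $S_{n_i}$. Put $g_0=0$. Recursively, let $v_i$ be a point of $S_{n_i}(g_{i-1},a_i)$ nearest to $u_i$, and put $g_i=g_{i-1}+a_iv_i$. Ties are broken lexicographically in a fixed basis, so that $v_i$ is measurable and depends only on the first $i$ entries of the word and on $u_1,\dots,u_i$. By construction,
\begin{equation}\label{eq:grow}
q(g_k)^2\ge\alpha^2\sum_{i=1}^ka_i^2 .
\end{equation}
As $u_i$ is independent of $u_1,\dots,u_{i-1}$, successive conditioning and \eqref{eq:levy} give
\[
\E\exp\Big(c_0\sum_{i=1}^km_{n_i}\|u_i-v_i\|^2\Big)\le2^k .
\]
By Markov's inequality, the estimate
\begin{equation}\label{eq:word}
\sum_{i=1}^km_{n_i}\big(\|u_i-v_i\|^2-\delta^2\big)\le0
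\end{equation}
fails with probability at most $\prod_{i=1}^k2\e^{-c_0\delta^2m_{n_i}}$. The sum of these bounds over all words is at most $\sum_{k\ge1}\sigma^k<1$. We can thus fix $(Q_n)$ so that \eqref{eq:word} holds for every word. Put $X_{n,j}=Q_nV_{n,j}$.

\emph{Step 3: the lower bound.} Fix $j$. By density, it suffices to consider a finite sum $x=\sum_nQ_nx_n$ with $0\ne x_n\in V_{n,j}$ and $\|x\|=1$. Round $\|x_n\|$ down to a multiple of $\delta/n$, approximate $x_n/\|x_n\|$ within $\delta$ by an element of $\mathcal W_n$, and drop the terms rounded to zero. Since $\sum n^{-2}\le4$, this gives a word with
\begin{equation}\label{eq:round}
\Big\|x-\sum_{i=1}^ka_iu_i\Big\|\le3\delta,\qquad1-2\delta\le\Big(\sum_{i=1}^ka_i^2\Big)^{1/2}\le1 .
\end{equation}
We order its entries so that $s_i=a_i^2/m_{n_i}$ is non-increasing, and put $s_{k+1}=0$. Each initial segment is again a word and satisfies \eqref{eq:word}. Summation by parts therefore yields
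\[
\sum_{i=1}^ka_i^2\big(\|u_i-v_i\|^2-\delta^2\big)=\sum_{l=1}^k(s_l-s_{l+1})\sum_{i=1}^lm_{n_i}\big(\|u_i-v_i\|^2-\delta^2\big)\le0 .
\]
The vectors $u_i-v_i\in X_{n_i}$ are mutually orthogonal, so $\|\sum_ia_iu_i-g_k\|\le\delta$. With \eqref{eq:grow} and \eqref{eq:round} we obtain
\[
q(x)\ge\alpha(1-2\delta)-4\delta\ge\alpha/2 .
\]
Finally, H\"older's inequality gives $q(x)^3\le\|B^*x\|_1\|B^*x\|_2^2\le\|B^*x\|_1$. The claim follows with $c=(\alpha/2)^3$.
\end{proof}

Applied to spectral windows of $A$, this gives the general existence result.

\begin{theorem}\label{thm:main}
Let $A$ have compact resolvent and let $B\ne0$. Let $0=\lambda_0<\lambda_1<\cdots$, where the lengths $\ell_n=\lambda_n-\lambda_{n-1}$ satisfy $\inf_n\ell_n>0$. Denote by $X_n$ the spectral subspace of $|A|$ for $[\lambda_{n-1},\lambda_n)$. Assume that, for some $\kappa_0\in(0,1]$ and the corresponding $C_0$ of Proposition \ref{prop:split},
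\begin{enumerate}
\item $\kappa(X_n)\ge\kappa_0\|B\|$ whenever $X_n\ne\{0\}$, and
\item $\dim X_n\ge C_0\log(n+1)$ for all large $n$.
\end{enumerate}
Then there is a skew-adjoint operator $\widehat A$ which leaves every $X_n$ invariant, satisfies $\|(\widehat A-A)|_{X_n}\|\le2\ell_n$, and for which $\Sigma(\widehat A,B)$ is ISS.
\end{theorem}

\begin{proof}
On $X_n$, $n\ge2$, put $J=A|A|^{-1}$. Choose $n_0\ge1$ such that ii) holds for $n>n_0$. Proposition \ref{prop:split}, applied to $B/\|B\|$ and $(X_n)_{n>n_0}$, gives $J$-invariant spaces $Y_j=\bigoplus_{n>n_0}X_{n,j}$, $1\le j\le N$, on which $\|B^*x\|_1\ge c\|x\|$.

For $2\le n\le n_0$, split $X_n$ orthogonally into $J$-invariant planes. Split $X_1$ orthogonally into planes and at most one line $Y_0$, and let $J$ be a rotation by a right angle on each of these planes. By i), $B^*$ does not vanish identically on any non-zero $X_n$. So we can arrange that it vanishes identically on none of the planes, nor on $Y_0$; randomly rotated splittings have this property almost surely. Call the planes $Y_{N+1},\dots,Y_r$. After decreasing $c$,
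\begin{equation}\label{eq:colour}
\max\{\|B^*x\|_1,\|B^*Jx\|_1\}\ge c\|x\|,\qquad x\in Y_j,\quad1\le j\le r.
\end{equation}

Let $p=2\pi/\inf_n\ell_n$ and fix distinct $\theta_1,\dots,\theta_r\in(0,\pi)$. Choose $\omega_{n,j}\in[\lambda_{n-1},\lambda_n)$ with $p\omega_{n,j}\equiv\theta_j$ modulo $2\pi$. Define $\widehat A$ as the orthogonal sum of the operators $\omega_{n,j}J$ on $X_n\cap Y_j$ and of $0$ on $Y_0$. For $n\ge2$, the restriction of $\widehat A-A$ to $X_n$ is $J$ times the difference of two symmetric operators with spectra in $[\lambda_{n-1},\lambda_n)$, so its norm is at most $\ell_n$. On $X_1$, both $A$ and $\widehat A$ have norm at most $\ell_1$.

On $Y_j$, $j\ge1$, we have $\e^{p\widehat A}=\cos\theta_j\,I+\sin\theta_j\,J$. The eigenspaces of $\e^{p\widehat A}$ are thus $\{x\mp\ii Jx\mid x\in Y_j\}$, for the distinct eigenvalues $\e^{\pm\ii\theta_j}$, and possibly the complexification of $Y_0$, for the eigenvalue $1$. By \eqref{eq:colour} and the choice of $Y_0$, Lemma \ref{lem:phase} applies.
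\end{proof}

It follows that Theorem \ref{thm:neg} is sharp, and that it fails for waves in higher dimensions.

\begin{theorem}\label{thm:pde}
Let $(A,B)$ be as in Example \ref{ex:pde}, with any non-zero $b\in L^\infty(\Omega)$. Then $\Sigma(A+K,B)$ is ISS for a suitable lossless perturbation $K$ which is
\begin{enumerate}
\item of order $O(\log)$, for the transport equation and the string;
\item of arbitrarily small norm, for the wave equation on $\Omega=(0,1)^\nu$, $\nu\ge2$;
\item bounded, for the wave equation on a bounded domain $\Omega\subset\R^\nu$, $\nu\ge2$, with $C^\infty$ boundary.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases i) and ii), each spectral window has a trigonometric orthonormal basis. For at least half of its elements $\phi$ we have $B^*\phi=b\psi$, where $\psi$ is either $1$ or a normalized product of $\nu$ sines or cosines. All the non-constant functions $|\psi|$ have the same distribution, which has no atom at $0$. Hence $\inf_\psi\|b\psi\|_1>0$. Since $\kappa(Y)\ge\frac1m\sum_k\|B^*\phi_k\|_1$, hypothesis i) of Theorem \ref{thm:main} holds with a $\kappa_0$ that does not depend on the windows.

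i) Take $\ell_n=C_1\log(n+1)$. Since $\dim X_n\ge\ell_n/\pi-4$, Theorem \ref{thm:main} applies for large $C_1$. We may also assume $\ell_1\ge1$. Then $\lambda_{n-1}\ge n-1$, and so $\ell_n\le C_1\log(2+\lambda_{n-1})$. The block diagonal operator $K=\widehat A-A$ thus satisfies $\|Kx\|\le2C_1\|\log(2+|A|)x\|$.

ii) Take $\lambda_n=n\eps$. The eigenvalues of $|A|$ are $\pi|k|$, where $k\in\mathbb Z^\nu$ has positive entries. For $\nu\ge2$, the number of lattice points in the centred ball of radius $R$ equals its volume up to $o(R^{\nu-1})$, see \cite{Kr88}. The $n$-th shell contains only $O(n^{\nu-2})$ lattice points with a zero entry. Hence $\dim X_n\ge c_\eps n^{\nu-1}$ for large $n$, and Theorem \ref{thm:main} gives $\|K\|\le2\eps$.

iii) Let $\psi_k$ be an orthonormal basis of Dirichlet eigenfunctions, $-\Delta\psi_k=\omega_k^2\psi_k$. The Weyl laws with sharp remainder \cite[Section 17.5]{Ho85} state that
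\[
\#\{k\mid\omega_k<\lambda\}=c_\Omega\lambda^\nu+O(\lambda^{\nu-1}),\qquad\sum_{\omega_k<\lambda}\psi_k(\xi)^2=c_\Omega\lambda^\nu+O(\lambda^{\nu-1}),
\]
where $c_\Omega>0$ and the second formula is uniform on compact subsets of $\Omega$. Fix a compact $\Omega'\subset\Omega$ with $\int_{\Omega'}|b|>0$, and take $\lambda_n=n\ell$. If $\ell$ is large, then $\dim X_n$ is comparable to $\ell^\nu n^{\nu-1}$, uniformly in $n\ge1$. On $\Omega'$, the same is true of the sum of $\psi_k^2$ over the $n$-th window. The basis $(\psi_k/\omega_k,0)$, $(0,\psi_k)$ now shows that $\inf_n\kappa(X_n)>0$. Theorem \ref{thm:main} gives $\|K\|\le2\ell$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item No geometric control condition is imposed on $b$. In particular, the unperturbed linear loop need not be exponentially stable.
\item On the cube a perturbation is needed even for $b=1$. The modes with indices $(n,1,\dots,1)$, $M<n\le M+k$, have frequencies $\pi n+o(1)$ as $M\to\infty$. On bounded time intervals, the output of their normalized sum is therefore asymptotically given by two travelling Dirichlet kernels. Its $L^1$-norm is $O(k^{-1/2}\log k)$, which contradicts \eqref{eq:obs}.
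\end{enumerate}
\end{remark}

Under a Weyl law, the condition on the mean output is also necessary. The proof uses the following estimate from \cite{BDM83}. There is an absolute constant $c_2$ such that, for self-adjoint $H_1,H_2$ with bounded difference and Borel sets $S_1,S_2\subset\R$ at positive distance,
\begin{equation}\label{eq:bdm}
\|\mathbf 1_{S_1}(H_1)\mathbf 1_{S_2}(H_2)\|\le c_2\frac{\|H_1-H_2\|}{\dist(S_1,S_2)} .
\end{equation}

\begin{theorem}\label{thm:weyl}
Let $A$ have compact resolvent. Suppose that the number of eigenvalues of $|A|$ below $\lambda$, counted with multiplicity, is $c_A\lambda^s+O(\lambda^{s-1})$ with $c_A>0$ and $s>1$. Then the following are equivalent.
\begin{enumerate}
\item $\Sigma(A+K,B)$ is ISS for some bounded lossless perturbation $K$.
\item For all sufficiently large $\ell$, the spectral subspaces $X_n$ of $|A|$ for $[(n-1)\ell,n\ell)$ satisfy $\inf_n\kappa(X_n)>0$.
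\end{enumerate}
\end{theorem}

\begin{proof}
For large $\ell$, $\dim X_n$ is comparable to $\ell^sn^{s-1}$, uniformly in $n$. So ii) implies i) by Theorem \ref{thm:main}.

Assume i), so that \eqref{eq:obs} holds for $A+K$ with some $\tau,c>0$. Fix $n$. Let $Y$ be the spectral subspace of $|A+K|$ for the middle third of $[(n-1)\ell,n\ell)$, and let $Z$ be that of $|A|$ for the middle ninth. Put $\eps=9c_2\|K\|/\ell$. Applying \eqref{eq:bdm} to $\ii A$ and $\ii(A+K)$ gives
\[
\|(I-P_Y)P_Z\|\le\eps,\qquad\|(I-P_{X_n})P_Y\|\le\eps .
\]
For large $\ell$, the first bound and the Weyl law imply $\dim Y\ge\dim Z\ge c_3\dim X_n$, with $c_3>0$ independent of $n$.

The group generated by $A+K$ preserves the uniform measure on the unit sphere of $Y$. Averaging \eqref{eq:obs} over this sphere and using \eqref{eq:mean}, we get $\kappa(Y)\ge c/\tau$. Let $(y_k)$ and $(\phi_l)$ be orthonormal bases of $Y$ and $X_n$. Bessel's inequality gives $\sum_k|B^*P_{X_n}y_k|^2\le\sum_l|B^*\phi_l|^2$ almost everywhere. Also $\|B^*(I-P_{X_n})y_k\|_2\le\eps\|B\|$. By the triangle and Cauchy--Schwarz inequalities,
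\[
\sqrt{\dim X_n}\,\kappa(X_n)\ge\sqrt{\dim Y}\,\big(\kappa(Y)-\eps\|B\|\big).
\]
Hence $\kappa(X_n)\ge\sqrt{c_3}\,c/(2\tau)$ for all $n$, once $\ell$ is large.
\end{proof}

So far $B$ has been fixed. If it may vary too, no spectral hypothesis is needed.

\begin{theorem}\label{thm:generic}
Let $A$ be any skew-adjoint operator on the separable space $X$.
\begin{enumerate}
\item The pairs $(K,B)$ for which $\Sigma(A+K,B)$ is ISS form an open and dense subset of $\{K\in\mathcal L(X)\mid K^*=-K\}\times\mathcal L(U,X)$ in the operator norm.
\item If $A$ has compact resolvent, then the operators $B$ for which $\Sigma(A,B)$ is ISS form an open and dense subset of $\mathcal L(U,X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Openness follows from \eqref{eq:obs}, because $\|\e^{t(A+K)}-\e^{t(A+K')}\|\le|t|\|K-K'\|$.

Let $f_1,f_2,\dots$ be independent symmetric $\pm1$-valued functions on $\Omega$, and let $F\subset U$ be their closed span. Khintchine's inequality gives $\|f\|_4\le2\|f\|_2$ on $F$. By duality and H\"older's inequality,
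\begin{equation}\label{eq:rad}
\|P_Fg\|_2^2\le4\|g\|_{4/3}^2\le4\|g\|_1\|g\|_2,\qquad g\in U.
\end{equation}
Fix $B$ and $\eps>0$.

i) Replacing $A$ by $A+K$, it suffices to approximate the pair $(0,B)$. In the polar decomposition of $A$, replace $|A|$ by $\eps\lfloor|A|/\eps\rfloor$. This gives a skew-adjoint $A_1$ with $\|A-A_1\|\le\eps$. The space $X$ is an orthogonal sum of planes and at most one line, such that $A_1$ vanishes on the line and is an integer multiple of $\eps J$ on each plane. Here $J$ is a rotation by a right angle.

Since $Bf_n\to0$ weakly, we can inductively choose $n_1<n_2<\cdots$ and mutually orthogonal spaces $Z_l$, each a finite (possibly empty) sum of the planes, with $\dist(Bf_{n_l},Z_l)\le\eps2^{-l}$. Put $Y_1=\bigoplus_{l\text{ even}}Z_l$ and $Y_2=Y_1^\perp$. Let $F_1$ and $F_2$ be the closed spans of the $f_{n_l}$ with $l$ odd and even, respectively. Then $\|P_{Y_j}BP_{F_j}\|\le\eps$ for $j=1,2$. Choose linear isometries $R_j:Y_j\to F_j$ and define
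\[
\widehat A=A_1+\tfrac\eps2JP_{Y_1},\qquad\widehat B^*x=(I-P_{F_j})B^*x+\eps R_jx\quad(x\in Y_j).
\]
Then $\|\widehat A-A\|\le2\eps$ and $\|\widehat B-B\|\le4\eps$. On each $Y_j$ we have $\|P_F\widehat B^*x\|_2\ge\eps\|x\|$, and so $4\|\widehat B\|\|\widehat B^*x\|_1\ge\eps^2\|x\|$ by \eqref{eq:rad}. For $p=2\pi/\eps$, the operator $\e^{p\widehat A}$ equals $-I$ on $Y_1$ and $I$ on $Y_2$. By Lemma \ref{lem:phase}, $\Sigma(\widehat A,\widehat B)$ is ISS.

ii) Let $X_n$ be the spectral subspace of $|A|$ for $[n-1,n)$. These spaces are finite-dimensional and $F$ is not. We can therefore inductively construct a linear isometry $R:X\to F$ with $RX_n\perp B^*X_m$ whenever $|m-n|\le1$. Put $\widehat B^*=B^*+\eps R$.

Let $\chi\ge0$ be the Fej\'er kernel on $\R$ with integral one and Fourier transform supported in $[-1,1]$. Let $x$ be a unit vector in a finite sum of the $X_n$. Then $\langle B^*T(t)x,RT(t)x\rangle$ is a trigonometric polynomial in $t$ whose frequencies have modulus greater than one. Hence
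\[
\int_\R\chi(t)\langle\widehat B^*T(t)x,RT(t)x\rangle\dd t=\eps .
\]
Since $RT(t)x$ is a unit vector in $F$, the Cauchy--Schwarz inequality and \eqref{eq:rad} give
\[
\eps^2\le4\|\widehat B\|\int_\R\chi(t)\|\widehat B^*T(t)x\|_1\dd t .
\]
As $\|\widehat B^*T(t)x\|_1\le\|\widehat B\|$, there is a $\tau$, independent of $x$, such that the times $|t|>\tau/2$ contribute at most $\eps^2/2$ to the right-hand side. The boundedness of $\chi$, density and a shift in time now give \eqref{eq:obs} for $(A,\widehat B)$.
\end{proof}

We finally return to the first system in \eqref{eq:two}.

\begin{example}\label{ex:zero}
Let $X=U=L^2(0,1)$ and $A=0$. For invertible $B$, inequality \eqref{eq:obs} would make the $L^1$- and $L^2$-norms equivalent on $U$. So no perturbation of $B=I$ of norm less than one gives ISS, and the hypothesis in Theorem \ref{thm:generic} ii) cannot be dropped.

On the other hand, the spaces $F$ and $F^\perp$ from the last proof are both infinite-dimensional. So there is an orthogonal map $J$ with $J^2=-I$ and $JF=F^\perp$. Then $\|P_Fx\|^2+\|P_FJx\|^2=\|x\|^2$, and therefore
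\[
\int_0^{2\pi/\eps}\|P_F\e^{t\eps J}x\|^2\dd t=\frac\pi\eps\|x\|^2 .
\]
By \eqref{eq:rad}, $\Sigma(\eps J,I)$ is ISS for every $\eps>0$. This example is essentially a dynamical form of the splitting of $L^2(0,1)$ in \cite{Kr84,Ka14}.
\end{example}

\section{Conclusion}

For skew-adjoint generators, the loss of ISS under pointwise saturation is exceptional: by Theorem \ref{thm:generic}, it occurs only on a closed, nowhere dense set of pairs $(K,B)$. The two counterexamples of \cite{JSV20} show that both operators must be allowed to vary in this statement. The system with $A=0$ is repaired by a small change of $A$, but not by a small change of $B$. The transport equation is repaired by a small change of $B$, whereas a lossless change of $A$ has to reach logarithmic order. For the wave equation on smooth bounded domains with a fixed control region, bounded lossless perturbations can restore ISS exactly in dimension two and higher.

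Our proofs give no explicit perturbation in Theorem \ref{thm:pde}, and for waves the perturbed system need not have second-order form. We have not determined whether local perturbations can have the same effect. Nor have we treated generators that are merely dissipative, or unbounded input operators.

\end{document}
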